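# Worst Case Filters of Polylogarithmic Order: Scalar Filters, and Matrix Filters with One Affine Parameter

Claude

*Autonomous unpublished manuscript*

***Abstract*— We bound the number of states that a linear filter needs to come within $\epsilon$ of the optimal worst case $\mathcal H_\infty$ cost under constant real parameter uncertainty. The plant is robustly stable, and for one parameter value its measurement channel has full row rank on the unit circle. For a filter with one input and one output, and any number of parameters, order $O(\log^4(1/\epsilon))$ suffices. This improves to $O(\log^2(1/\epsilon))$ when the causal optimum exceeds the noncausal one. For matrix filters and one affine parameter, order $O(\log^2(1/\epsilon))$ suffices, and the filter comes from two semidefinite programs of size polynomial in $\log(1/\epsilon)$. One example shows that both $\log^2$ bounds are sharp, and that FIR filters can need a power of $1/\epsilon$ taps.**

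## I. Introduction

Most robust $\mathcal H_\infty$ filters are designed by minimizing an upper bound on the worst case cost [6], [15]. Their order is modest, but their distance from the optimum is not known in advance. Sun and Packard [18] observed that the true cost is convex in the filter. They showed that FIR filters of growing length approach the optimum, as Youla expansions do in multiobjective control [13]. Their bound on the length depends on the poles of an unknown near-optimal filter, so it gives no rate. This leaves a basic question: how many states does it take to remove the conservatism?

No fixed number will do, because constrained $\mathcal H_\infty$ optima can be irrational [11]. For related irrational filters, rational approximations are fitted numerically [10]. It is classical that a function with finitely many corner singularities can be approximated at a root-exponential rate [12], [7], [8]. However, the regularity theory of $\mathcal H_\infty$ optimization [9] needs a smooth cost to give a smooth solution, and a maximum over parameters is not smooth. Singularities can occur wherever the worst parameter changes, and these frequencies depend on the unknown solution.

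Let $\Lambda$ be the optimal cost and $\Lambda_n$ the optimal cost at order $n$. Under the stability and rank assumptions of section II, we prove the following.

- For scalar filters and any linear fractional dependence on any number of real parameters, $\Lambda_n-\Lambda\le Ce^{-cn^{1/4}}$. If $\Lambda$ exceeds the noncausal optimum, then $\Lambda_n-\Lambda\le Ce^{-c\sqrt n}$.
- For matrix filters and one affine parameter (equivalently, two models), an explicit convex design achieves $\Lambda_n-\Lambda\le Ce^{-c\sqrt n}$.
- For a plant covered by both root-exponential bounds, $\Lambda_n-\Lambda\ge ce^{-C\sqrt n}$.

We know of no earlier polylogarithmic order bound for either class. The scalar result is an existence theorem. Matrix filters with several parameters, or with a parameter that is not affine, remain open. This includes the two-output example of [18].

Section II formulates the problem. Section III treats scalar filters by counting singularities with the argument principle. Section IV gives the convex design, section V the example, and section VI the conclusions.

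Throughout, $\mathbb D$ is the open unit disk, $\mathbb T$ its boundary, and $\mathrm B(\zeta,r)$ an open disk. The variable $z$ is the delay, so $\mathcal{RH}_\infty$ consists of real-rational functions without poles in $\overline{\mathbb D}$. Order means McMillan degree, and $|x|_N^2=x^TNx$. The positive constants $c,C$ depend only on the plant and may change from line to line. The number $\epsilon>0$ is always sufficiently small.

## II. Problem formulation

The signal $Rd$ is to be estimated from the measurement $y=Vd$, where

$$R(\delta,z)=M_{11}+M_{12}\Delta(I-M_{32}\Delta)^{-1}M_{31},$$
$$V(\delta,z)=M_{21}+M_{22}\Delta(I-M_{32}\Delta)^{-1}M_{31}.$$

Here $M_{ij}\in\mathcal{RH}_\infty$, $\Delta=\operatorname{diag}(\delta_1I,\dots,\delta_sI)$ and $\delta\in[-1,1]^s$. We use the standing assumptions of [18] in the following form.

1) $I-M_{32}(z)\Delta$ is invertible for all $\delta$ and all $z\in\overline{\mathbb D}$.
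2) For some $\delta_0$, the matrix $V(\delta_0,z)$ has full row rank at every $z\in\mathbb T$.

Define

$$\Phi(z,w)=\max_\delta\bar\sigma\big(R(\delta,z)-wV(\delta,z)\big),\qquad J(F)=\max_{z\in\mathbb T}\Phi(z,F(z)).$$

For $z\in\mathbb T$, the function $\Phi$ is convex in $w$, locally Lipschitz in $(z,w)$, and at least $c\|w\|-C$. Let $\Lambda=\inf_{\mathcal{RH}_\infty}J$, and let $\Lambda_n$ be the infimum over filters of order at most $n$. The noncausal optimum is

$$\Lambda_{\rm nc}=\max_{z\in\mathbb T}\min_w\Phi(z,w)\le\Lambda .$$

We call the plant *regular* if $\Lambda>\Lambda_{\rm nc}$.

*Lemma 1:* There is $r_0<1$ with the following property. Let $r_0\le r\le1$ and $\gamma\le\Lambda+1$. Suppose $F$ is holomorphic on $|z|\le r$ and $\bar\sigma(R-FV)\le\gamma$ there for all $\delta$. Then $\|F\|\le C$ there, and $J(F(r\,\cdot))\le\gamma+C(1-r)$.

*Proof:* Choose $r_0$ so that $V(\delta_0,z)$ has full row rank for $r_0\le|z|\le1$. This bounds $F$ on $|z|=r$, and hence inside. Replacing $R(\delta,rz)$ and $V(\delta,rz)$ by their values at $z$ changes them by at most $C(1-r)$. ■

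Dilate an $\epsilon/2$-suboptimal filter with $r=1-c\epsilon$. Its Taylor coefficients are then at most $Cr^k$. Truncation gives an FIR filter $F_0$ with at most $\epsilon^{-2}$ taps and

$$J(F_0)\le\Lambda+\epsilon,\qquad \|F_0\|_\infty\le C,\qquad\|F_0'\|_\infty\le C\epsilon^{-2}.\tag{1}$$

The last bound is Bernstein's inequality.

## III. Scalar $\epsilon$-suboptimal filters of low order

In this section $F$ is scalar, while $d$ and $\delta$ have any dimension. We use four known results.

**(F1)** [2] Sets defined from semialgebraic sets by first order formulas are semialgebraic. In a semialgebraic family, the number of connected components of a member is uniformly bounded. A semialgebraic map from a surface to the plane has finite fibers over almost every point.

**(F2)** [16] Let $\Theta$ be a semialgebraic $C^1$ function on an open semialgebraic subset of $\mathbb R^k$. Let $\eta>0$ be continuous and semialgebraic on that set. Then some real-analytic semialgebraic $\Theta'$ satisfies $|\Theta'-\Theta|+|\nabla\Theta'-\nabla\Theta|<\eta$.

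**(F3)** [17], [4] Let $(\Gamma_z)_{z\in\mathbb T}$ be a smooth family of smooth Jordan curves surrounding $0$, and let $w_0\in\Gamma_{z_0}$. There is a function $f$, holomorphic in $\mathbb D$ and continuous and zero-free on $\overline{\mathbb D}$, with $f(z)\in\Gamma_z$ on $\mathbb T$ and $f(z_0)=w_0$.

**(F4)** (Schottky) A holomorphic function on a disk that omits $0$ and $1$ is bounded on the concentric disk of half the radius. The bound depends only on a bound for its value at the center.

### A. Constraint curves of bounded complexity

We first smooth the level curves of $\Phi$, keeping their algebraic complexity bounded as $\epsilon\to0$.

*Lemma 2:* There is a real-analytic function $G$ on $\mathbb T\times\mathbb C$, semialgebraic jointly in $(z,w,\epsilon)$, whose zero sets $\Gamma_z=\{w:G(z,w)=0\}$ satisfy:

a) If $w\in\Gamma_z$, then $\Lambda+2\epsilon<\Phi(z,w)<\Lambda+3\epsilon$ and $|\nabla G|\le C$.

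b) If $\Phi(z,b)\le\Lambda+2\epsilon$, each ray from $b$ meets $\Gamma_z$ at exactly one point $w$. At that point $\langle\nabla_wG,w-b\rangle\ge\epsilon^5/2$.

*Proof:* Let $p(\delta,z)$ be a common polynomial denominator of $R$ and $V$ without zeros on $[-1,1]^s\times\mathbb T$. Regard

$$a(z,w,\epsilon)=(\Lambda+2\epsilon)^2|p|^2-|pR-wpV|^2$$

as an element of a fixed Euclidean space of real polynomials in $\delta$. Let $\mathcal C$ be the closed convex semialgebraic cone of those that are nonnegative on $[-1,1]^s$. Put $\Theta=\operatorname{dist}(a,\mathcal C)^2$. This function is semialgebraic and $C^1$ on $\mathbb C^2\times(0,1)$.

It is also convex in $w$. Indeed, the value of $a$ at a convex combination of points $w$ exceeds the corresponding combination of values by an element of $\mathcal C$. Adding such an element cannot increase the distance to $\mathcal C$, and that distance is convex.

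For $z\in\mathbb T$, we have $\Theta=0$ exactly when $\Phi\le\Lambda+2\epsilon$. If $\Phi\ge\Lambda+3\epsilon$, then $a\le-c\epsilon^2$ at some $\delta$, so $\Theta\ge c\epsilon^4$.

Apply (F2) with $\eta=\epsilon^6$ and set $G=\Theta'-2\epsilon^5$. On $\Gamma_z$ we have $\epsilon^5\le\Theta\le3\epsilon^5$. This gives the bounds on $\Phi$, hence $|w|\le C$ and a). By convexity, $\langle\nabla_w\Theta,w-b\rangle\ge\Theta\ge\epsilon^5$ on $\Gamma_z$, which gives the inequality in b). Along a ray, $G$ starts negative, ends positive, and has positive derivative at each zero. So it has exactly one zero. ■

Let $\mathcal T=\{(z,w):z\in\mathbb T,\ w\in\Gamma_z\}$.

*Lemma 3:* For each $(z_0,w_0)\in\mathcal T$ there is an $F$, holomorphic near $\overline{\mathbb D}$, such that $F(z_0)=w_0$, $F(z)\in\Gamma_z$ on $\mathbb T$, and $F-F_0$ has no zero in $\overline{\mathbb D}$.

*Proof:* Apply (F3) to the curves $\Gamma_z-F_0(z)$ and add $F_0$. It remains to continue $F$ across $\mathbb T$. Since $\nabla_wG\ne0$, the implicit function theorem describes $\mathcal T$ locally by $\bar w=S(z,w)$, with $S$ holomorphic. The function

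$$\tilde F(z)=\overline{F(1/\bar z)},\qquad|z|\ge1,$$

agrees on $\mathbb T$ with $S(z,F(z))$. By Morera's theorem it continues across $\mathbb T$, and so does $F$. ■

We call such an $F$ a *boundary filter*. It has $J(F)\le\Lambda+3\epsilon$, but need not be real or rational.

### B. Counting singularities

The next lemma limits how far $F$ can travel around the curves. Its proof, by the length-area method, is in the appendix.

*Lemma 4:* Let $f$ be meromorphic near $\overline{\mathbb D}$, with no zero or pole on $\mathbb T$ and with $k$ zeros and poles in total in $\mathbb D$, counted with multiplicity. Let $\omega\ge0$ be concave and nondecreasing. Suppose

$$\big|\log|f(z)/f(z')|\big|\le\omega(|z-z'|)$$

whenever $z,z'\in\mathbb T$ and $f(z)/f(z')>0$. Then the increment of $\arg f$ along any arc of $\mathbb T$ has modulus at most

$$2\pi k+16\pi\int_0^2\frac{\omega(t)}t\,dt .$$

Put $\tau=1$ for a regular plant, and $\tau=\log^2(1/\epsilon)$ otherwise. A *center* is a continuous function $b$ on $\mathbb T$ with $\Phi(z,b(z))\le\Lambda+\epsilon$.

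*Lemma 5:* For every boundary filter $F$ and center $b$, the function $\arg(F-b)$ has a continuous branch on $\mathbb T$ with oscillation at most $C\tau$.

*Proof:* By convexity of $\Phi$, the point $F(z)$ never lies on the segment between two centers. So the arguments for two centers differ by less than $\pi$. Since $F-F_0$ has winding number zero, so does every $F-b$. It therefore suffices to bound the oscillation for one center.

Define $h$ by $b(z)+e^{h(z,\phi)+i\phi}\in\Gamma_z$. Lemma 4 applies to $F-b$, for rational $b$, whenever $\omega$ is a modulus of continuity of $h$ in $z$ that is uniform in $\phi$.

In general, take $b=F_0$, so that $k=0$. Lemma 2a gives $c\epsilon\le e^h\le C$. Implicit differentiation, using (1) and Lemma 2b, shows that $h$ is $C\epsilon^{-7}$-Lipschitz in $z$. We may therefore take

$$\omega(t)=C\min\{\log(1/\epsilon),\ \epsilon^{-7}t\}.$$

The integral in Lemma 4 is then at most $C\log^2(1/\epsilon)$.

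For a regular plant there is a Laurent polynomial $b$, independent of $\epsilon$, with $\Phi(z,b(z))\le\Lambda-c$. To find it, patch pointwise minimizers with a partition of unity and approximate uniformly. Then $F-b$ has as many zeros as poles in $\mathbb D$, so $k\le C$. Also $c\le e^h\le C$.

By convexity, $\Phi$ has slope at least $c$ along a ray from $b(z)$ once it exceeds $\Lambda$. Lemma 2a therefore gives

$$|h(z,\phi)-h(z',\phi)|\le C(|z-z'|+\epsilon).$$

The Lipschitz bound above still holds, so we may take $\omega(t)=C\min\{t+\epsilon,\epsilon^{-7}t\}$. The integral is now at most $C$. ■

*Lemma 6:* Let $F$ be a boundary filter and $Q(z,w)$ a polynomial of degree at most $k$. If $g(z)=Q(z,F(z))$ is not identically zero, it has at most $C_k\tau$ zeros in $\mathbb D$. The constant depends only on $k$ and the plant.

*Proof:* Let $b(z)$ be the unique minimizer of $\Phi(z,w)+\epsilon^2|w|^2$. It is a center, and it is semialgebraic in $(z,\epsilon)$. Let $X(z,\zeta)$ be the point of $\Gamma_z$ in direction $\zeta\in\mathbb T$ from $b(z)$. The continuous maps

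$$q(z,\zeta)=Q(z,X(z,\zeta))$$

form one semialgebraic family, parametrized by $\epsilon$ and the coefficients of $Q$. By Lemma 5, $g(z)=q(z,e^{i\phi(z)})$ on $\mathbb T$, where $\phi$ is continuous with oscillation at most $C\tau$.

Choose a small $a\notin g(\mathbb T)$ with $q^{-1}(a)$ finite. By (F1) this is possible, and the fiber has at most $C_k$ points. By Rouché's theorem, $g-a$ has at least as many zeros in $\mathbb D$ as $g$. So it suffices to bound the winding number of $g-a$.

Cut $\mathbb T$ at $1$ and at the first coordinates of the points of the fiber. For each resulting open arc $I$, the function $q(z,e^{i\phi})-a$ has a continuous argument on $I\times\mathbb R$. Over a compact subarc, we can thus replace the path $(z,\phi(z))$ by one horizontal and one vertical segment. These split into at most $C\tau$ pieces, each a proper arc of a circle $\mathbb T\times\{\zeta\}$ or $\{z\}\times\mathbb T$.

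On each piece, the set where $q-a$ is real and positive has at most $C_k$ components, by (F1). Different multiples of $2\pi$ are taken by the argument on different components. Hence the argument changes by at most $C_k$ on the piece. Let the subarc exhaust $I$, and sum over the arcs. ■

*Lemma 7:* There are a boundary filter $F$ and a set $Z\subset\mathbb D$, with $0\in Z$ and $|Z|\le C\tau$, such that $F$ is holomorphic and bounded by $C$ on

$$\mathbb D\cup\bigcup_{\zeta\in\mathbb T}\mathrm B\big(\zeta,\ell(\zeta)/4\big),\qquad\ell(\zeta)=\operatorname{dist}(\zeta,Z).$$

*Proof:* The set $\mathcal T$ is described by sign conditions on a fixed list of polynomials, with $\epsilon$ as a parameter. It has empty interior in $\mathbb T\times\mathbb C$. So the product of those polynomials that are not identically zero on $\mathbb T\times\mathbb C$ vanishes on $\mathcal T$. Substituting $\bar z=1/z$ and clearing denominators gives a nonzero polynomial $P(z,w,v)$ of degree at most $C$ with

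$$P(z,w,\bar w)=0\quad\text{on }\mathcal T.$$

We take $P$ squarefree. No nonzero polynomial in $(z,w)$ alone vanishes on $\mathcal T$, since every $\Gamma_z$ is infinite. In particular $P$ depends on $v$.

Let $\rho\le C$ bound $|w|$ on $\mathcal T$. Choose $v_1\in[2\rho,3\rho]$ and $v_2\in[4\rho,5\rho]$ so that

$$Q(z,w)=\operatorname{Res}_v(P,\partial_vP)\,P(z,w,v_1)\,P(z,w,v_2)$$

is a nonzero polynomial. By Lemma 3, choose $F$ through a point of $\mathcal T$ where $Q\ne0$. Let $Z$ consist of $0$ and the zeros of $Q(z,F(z))$ in $\mathbb D$. Lemma 6 gives $|Z|\le C\tau$.

Fix $\zeta\in\mathbb T$ and put $B=\mathrm B(\zeta,\ell(\zeta))$. On the convex set $B\cap\mathbb D$, the polynomial $P(z,F(z),\cdot)$ has full degree and simple roots. These roots are holomorphic functions that omit $v_1$ and $v_2$. Since $P(z,F,\tilde F)=0$ near $\mathbb T$, one of them continues $\tilde F$ to all of $B$.

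For $|z|\ge1$ we have $|\tilde F|\le\rho$, so $\tilde F$ omits $v_1$ and $v_2$ throughout $B$. Apply (F4) to $(\tilde F-v_1)/(v_2-v_1)$. It gives $|\tilde F|\le C$ on $\mathrm B(\zeta,\ell(\zeta)/2)$, and reflection gives the claim on $\mathrm B(\zeta,\ell(\zeta)/4)$. The continuations agree, because a nonempty intersection of two such disks is convex and meets $\mathbb D$. ■

### C. The order bound

The last step is the classical construction with clustered poles [7], [8].

*Theorem 8:* Under assumptions 1) and 2), let the filter be scalar. Then there is an $\epsilon$-suboptimal filter in $\mathcal{RH}_\infty$ of order at most $C\log^4(1/\epsilon)$. If the plant is regular, there is one of order at most $C\log^2(1/\epsilon)$.

*Proof:* Take $F$ and $Z$ from Lemma 7. The contour

$$\xi(\theta)=\big(1+\ell(e^{i\theta})/8\big)e^{i\theta}$$

is $2$-Lipschitz in $\theta$. Its distance from the disk $|x|\le1-\epsilon$ is $\mu(\theta)=\epsilon+\ell(e^{i\theta})/8$, which is $1/8$-Lipschitz. Cut the contour at $\theta_0=0$ and $\theta_{k+1}=\theta_k+\mu(\theta_k)/4$. The number of pieces is at most

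$$C\int_0^{2\pi}\frac{d\theta}{\mu(\theta)}\le C\min\{|Z|\log(1/\epsilon),\ 1/\epsilon\}.$$

Write $F(x)$ as a Cauchy integral over the contour. On the piece starting at $\xi_k=\xi(\theta_k)$, expand

$$\frac1{\xi-x}=\sum_{j\ge0}\frac{(\xi_k-\xi)^j}{(\xi_k-x)^{j+1}}.$$

For $|x|\le1-\epsilon$ the ratio of this series is at most $1/2$, and the piece has length at most $\mu(\theta_k)/2$. Keeping $\lceil2\log_2(1/\epsilon)\rceil$ terms thus causes an error of at most $C\epsilon^2$ per piece.

We obtain a rational function $H$ of degree at most $C\tau\log^2(1/\epsilon)$, with no poles in $\overline{\mathbb D}$, such that $|H-F|\le C\epsilon$ on $|x|\le1-\epsilon$. By Lemma 1, $H_1(z)=H((1-\epsilon)z)$ has cost at most $\Lambda+C\epsilon$.

The filter $\frac12\big(H_1(z)+\overline{H_1(\bar z)}\big)$ is real and has at most twice the order. Its cost is no larger, by convexity and because the plant is real. Rescaling $\epsilon$ finishes the proof. ■

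## IV. Design algorithm and error bounds

Now let $F$ have any dimensions, and let $s=1$ and $M_{32}=0$. The plant is affine in $\delta$, so

$$J(F)=\max_{i=1,2}\|R_i-FV_i\|_\infty,$$

where $i$ labels the endpoints $\delta=\pm1$. Any two stable models can be joined in this way.

### A. An exact condition for two storage functions

Transpose the problem by setting $e_i=R_i^Tw-V_i^Tu$ and $u=F^Tw$. Take a joint stable realization with $\nu\ge1$ states:

$$x^+=Ax+Bw+Eu,\qquad e_i=C_ix+D_iw+E_iu.$$

A *storage pair* consists of a surjective $L\in\mathbb R^{\nu\times n}$ and two $n\times n$ matrices $N_1,N_2\succ0$. An *$(r,\gamma)$-update* for it is a linear map $(\xi,w)\mapsto(\xi^+,u)$ such that, with $x=L\xi$,

$$L\xi^+=x^+,\qquad|\xi^+|_{N_i}^2+|e_i|^2\le r^2|\xi|_{N_i}^2+\gamma^2|w|^2\quad(i=1,2).\tag{2}$$

An update defines a filter $F$ of order at most $n$. Taking $w=0$ shows that $F$ is holomorphic for $|z|<1/r$. Summing (2) over time with weights $r^{-2t}$ shows that $\bar\sigma(R_i-FV_i)\le\gamma$ there.

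For $0<\lambda<1$, put

$$N_\lambda=\lambda N_1+(1-\lambda)N_2,\qquad W(\lambda)=LN_\lambda^{-1}L^T.$$

Consider the inequality

$$\frac1{r^2}\Big|A^Tp+\sum_iC_i^Tq_i\Big|^2_{W(\lambda)}+\frac1{\gamma^2}\Big|B^Tp+\sum_iD_i^Tq_i\Big|^2\le|p|^2_{W(\lambda)}+\frac{|q_1|^2}\lambda+\frac{|q_2|^2}{1-\lambda}.\tag{3}$$

It is required for all $\lambda\in(0,1)$ and all $(p,q_1,q_2)$ with $E^Tp+\sum_iE_i^Tq_i=0$. It is affine in $(W,\gamma^{-2})$.

For fixed $\lambda$, this is the usual elimination of the controller [5]. The case $N_1=N_2$ corresponds to a common Lyapunov function [14]. The next lemma shows that the family (3) loses nothing when $N_1\ne N_2$. It is analogous to Ameur's theorem on Hilbert couples [1].

*Lemma 9:* If a storage pair has an $(r,\gamma)$-update, then (3) holds. If (3) holds, the pair has an $(r',\gamma')$-update for all $r'>r$ and $\gamma'>\gamma$.

*Proof:* The minimum of $|\xi^+|^2_{N_\lambda}$ subject to $L\xi^+=x^+$ is $|x^+|^2_{W(\lambda)^{-1}}$. Consider the map $(\xi,w)\mapsto(x^+,e_1,e_2)$, taken modulo the directions produced by $u$. Give its domain and target the squared norms

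$$r^2|\xi|^2_{N_\lambda}+\gamma^2|w|^2,\qquad|x^+|^2_{W(\lambda)^{-1}}+\lambda|e_1|^2+(1-\lambda)|e_2|^2 .$$

Inequality (3) says that the adjoint of this map is a contraction. So (3) at $\lambda$ is equivalent to the following: each $a=(\xi,w)$ has a response $b=(\xi^+,u)$, with $L\xi^+=x^+$, that satisfies the $\lambda$-average of the two inequalities in (2). The first claim follows.

For the converse, let $Q_i(a,b)$ be the left side minus the right side of the inequality in (2), with $(r',\gamma')$ in place of $(r,\gamma)$. For some $\kappa>0$ independent of $\lambda\in(0,1)$, each $a$ has a response with

$$\lambda Q_1+(1-\lambda)Q_2\le-\kappa|a|^2.$$

For fixed $a$, both $Q_i$ are bounded below in $b$. So for $a\ne0$ the combination can also be made negative at $\lambda=0$ and $\lambda=1$.

The linear maps $K$ for which $b=Ka$ always satisfies $L\xi^+=x^+$ form a nonempty affine space. The matrix $\mathbf Q_i(K)$ of the form $Q_i(a,Ka)$ is matrix-convex in $K$. Suppose no $K$ makes both matrices negative definite. By separation, there are $Y_1,Y_2\succeq0$, not both zero, with

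$$\operatorname{tr}Y_1\mathbf Q_1(K)+\operatorname{tr}Y_2\mathbf Q_2(K)\ge0\quad\text{for all }K.$$

Two semidefinite matrices are simultaneously diagonalizable by congruence. Hence

$$Y_1=\sum_k\lambda_ka_ka_k^T,\qquad Y_2=\sum_k(1-\lambda_k)a_ka_k^T,$$

with linearly independent $a_k$ and $\lambda_k\in[0,1]$. Choose $Ka_k$ to make the $\lambda_k$-combination negative, and extend $K$ on the rest of a basis. The sum of traces is then negative, a contradiction. ■

We also use a direct consequence of the form of (3):

> (S) If $W$ satisfies (3) with $(r,\gamma)$ and $W\preceq W'\preceq\sigma^2W$, then $W'$ satisfies (3) with $(\sigma r,\gamma)$.

*Lemma 10:* Some storage pair with $c\epsilon^5N_1\preceq N_2\preceq C\epsilon^{-5}N_1$ has a $(1,\Lambda+3\epsilon)$-update.

*Proof:* Use $F_0$ from (1). Let $\xi$ consist of $x$ and the stored inputs, and let $L\xi=x$. With $\eta=c\epsilon^4$, define

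$$|\xi_0|^2_{N_i}=\sup_{w\in l_2}\Big(\|e_i\|_2^2+\eta\|\xi\|_2^2-(\Lambda+3\epsilon)^2\|w\|_2^2\Big).$$

From the zero state, $\|\xi\|_2^2\le C\epsilon^{-2}\|w\|_2^2$. So the output $(e_i,\sqrt\eta\,\xi)$ has norm at most $(\Lambda+2\epsilon)\|w\|_2$ when $c$ is small. Its free response has norm at most $C|\xi_0|$. Thus the supremum is a quadratic form, with $\eta I\preceq N_i\preceq C\epsilon^{-1}I$. Splitting off the first time step gives (2). ■

### B. The algorithm in LMI form

Let $\epsilon=2^{-m}$. The unknowns are $\gamma^{-2}$ and symmetric $\nu\times\nu$ matrices $X_{j,k}$, for $|j|\le6m$ and $0\le k<2m$. Define

$$H_j=[X_{j,k+l}]_{k,l=0}^{m-1},\qquad H_j'=[X_{j,k+l+1}]_{k,l=0}^{m-1},$$
$$\beta_j=2^j(1-\lambda),\qquad\alpha_j=\lambda+3\beta_j,\qquad\widetilde W(\lambda)=\sum_{j,k}\frac{(-\beta_j)^k}{\alpha_j^{k+1}}X_{j,k}.$$

*Algorithm 11:*

1) Minimize $\gamma$ subject to $H_j\succ0$, $-H_j\preceq H_j'\preceq H_j$, and (3) for $\widetilde W$ with $r=1+\epsilon$. Take a feasible point with $\gamma$ within $\epsilon$ of the infimum $\gamma_m$.
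2) Set $N_1=\operatorname{diag}_jH_j$ and $N_2=\operatorname{diag}_j2^j(3H_j+H_j')$. Form $L$ by placing the first block rows of the $H_j$ side by side.
3) Find a $((1+\epsilon)^2,\gamma+\epsilon)$-update for this pair, and let $F$ be its filter.
4) Return $F(z/(1+\epsilon)^3)$.

After multiplication by $\lambda(1-\lambda)\prod_j\alpha_j^{2m}$, the constraint (3) in step 1 is a polynomial matrix inequality of degree $O(m^2)$. A matrix polynomial of degree at most $2k$ is positive semidefinite on $[0,1]$ exactly when it equals $S_0+\lambda(1-\lambda)S_1$, with sums of squares $S_0,S_1$ of degrees at most $2k$ and $2k-2$ [3]. Step 3 is an LMI by Schur complements. Both steps are therefore semidefinite programs of size polynomial in $m$ and the plant dimensions.

*Theorem 12:* Under assumptions 1) and 2), let $s=1$ and $M_{32}=0$. For all large $m$, Algorithm 11 is feasible. It returns a filter in $\mathcal{RH}_\infty$ of order at most $\nu m(12m+1)$ and cost at most $\Lambda+C2^{-m}$. Moreover, $|\gamma_m-\Lambda|\le C2^{-m}$.

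*Proof:* Suppose that $X_{j,k}=\int t^k\,d\Sigma_j(t)$, with positive semidefinite matrix measures $\Sigma_j$ on $[-1,1]$. Put

$$W_\Sigma(\lambda)=\sum_j\int\frac{d\Sigma_j(t)}{\alpha_j+\beta_jt}.$$

Since $\beta_j\le\alpha_j/3$, summing the geometric series gives

$$(1-9^{-m})W_\Sigma\preceq\widetilde W\preceq W_\Sigma.\tag{4}$$

*Feasibility.* Take the pair from Lemma 10, in coordinates where $N_1=I$ and $N_2$ is diagonal. For large $m$, each diagonal entry has the form $2^j(3+t)$ with $|j|\le6m$ and $|t|\le1$. So its function $W$ equals $W_\Sigma$ for some atomic measures.

Multiply these measures by $1+\epsilon$, and add a small multiple of $I\,dt$ to each. Their moments satisfy the Hankel constraints, and (4) gives $W\preceq\widetilde W\preceq(1+\epsilon)^2W$. By Lemma 9 and (S), step 1 is feasible with $\gamma=\Lambda+3\epsilon$.

*Recovery.* Take any feasible point. The matrix $T_j=H_j^{-1}H_j'$ is a self-adjoint contraction for the inner product $H_j$. Let $U_0,\dots,U_{m-1}$ be the block columns of the identity. The Hankel structure gives $T_jU_k=U_{k+1}$ for $k<m-1$, and hence

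$$U_0^TH_jT_j^kU_0=X_{j,k}\qquad(0\le k<2m).$$

The spectral resolution of $T_j$ thus provides a measure $\Sigma_j$ with these moments. The pair of step 2 has

$$W=\sum_jU_0^TH_j(\alpha_j+\beta_jT_j)^{-1}U_0=W_\Sigma.$$

By (4), $\widetilde W\preceq W\preceq(1+\epsilon)\widetilde W$. By (S), $W$ satisfies (3) with $r=(1+\epsilon)^{3/2}$. Lemma 9 then makes step 3 feasible.

By Lemma 1, the returned filter has cost at most $\gamma_m+C\epsilon$. This cost is at least $\Lambda$, and $\gamma_m\le\Lambda+3\epsilon$, which proves both error bounds. The order is at most the size of $N_1$. ■

## V. Example

Estimate $\delta d(t)+\frac12d(t-1)$ from $y(t)=d(t-2)$, so that

$$R=\delta+z/2,\qquad V=z^2,\qquad\delta\in[-1,1].$$

The optimum comes from a conformal map onto a lens, an idea we take from Megretski's irrational model matching example [11]. The lower bound uses Newman's geometrically spaced points [12].

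*Theorem 13:* For this plant, $\Lambda_{\rm nc}=1$, $\Lambda=\sqrt2$, and

$$ce^{-C\sqrt n}\le\Lambda_n-\Lambda\le Ce^{-c\sqrt n}.$$

Every FIR filter with $K$ taps has cost at least $\Lambda+cK^{-4}$.

*Proof:* Clearly $\Lambda_{\rm nc}=1$, and the upper bound on $\Lambda_n-\Lambda$ follows from Theorem 12.

*The optimum.* With $g=z/2-z^2F$, we have $J(F)=\max_\pm\|g\pm1\|_\infty$. Put

$$q=\sqrt{1+z^2},\qquad f=\frac z{1+q}=\frac z2+O(z^3),\qquad f'=\frac1{q(1+q)},$$

where $\operatorname{Re}q\ge0$. Then $|f|\le1$ and $2f=z(1-f^2)$. On $\mathbb T$ this gives $1-|f|^2=2|\operatorname{Re}f|$. With $\sigma=\operatorname{sign}\operatorname{Re}f$, we get $|f+\sigma|=\sqrt2\ge|f-\sigma|$. Approximating $(z/2-f)/z^2$ by polynomials shows that $\Lambda\le\sqrt2$.

On each open half circle between $\pm i$, both $\sigma$ and $|f+\sigma|$ are constant. Hence $zf'/(f+\sigma)$ is real and nonzero there. It is positive at $z=\pm1$, so

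$$\overline{(f+\sigma)}/|f'|=\sqrt2/(zf').$$

The function $(g-f)/(zf')$ is bounded, holomorphic and zero at the origin, so its mean on $\mathbb T$ vanishes. Expanding the square therefore gives

$$\int\frac{|g-f|^2}{|f'|}\,d\theta=\int\frac{|g+\sigma|^2-2}{|f'|}\,d\theta\le(J(F)^2-2)\int\frac{d\theta}{|f'|}.$$

In particular $\Lambda=\sqrt2$.

Let $F$ have order at most $n$. The function $h=(1+z^2)(1+zg)$ has degree at most $m=n+5$, and $h-q^3=zq^2(g-f)$. Since $|q|^4\le C/|f'|$,

$$\eta^2:=\|h-q^3\|_{\mathcal H_2}^2\le C(J(F)^2-2).\tag{5}$$

The coefficient of $z^{2k}$ in $q^3$ is $\binom{3/2}k$, whose modulus is at least $ck^{-5/2}$. For an FIR filter, $h$ is a polynomial of degree at most $K+4$. So $\eta^2\ge cK^{-4}$, which proves the FIR bound.

*Rational filters.* By the beta integral,

$$(-1)^k\binom{3/2}{k+2}=\int_0^1x^k\,d\mu(x),\qquad d\mu=\frac1\pi x^{-1/2}(1-x)^{3/2}dx.$$

The corresponding Taylor coefficients $b_k=(-1)^kh_{2k+4}$ of $h$ form a Hankel matrix of rank at most $m$.

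Put $u=(1-x)/(1+x)$ and $u_l=e^{-l/\sqrt m}$. Consider the functions

$$p=\frac{P(u)}{\prod_{l=1}^m(u+u_l)},$$

where $P$ is a real polynomial of degree at most $m$. They form a space of dimension $m+1$ and are holomorphic for $|x|\le1$. So some $p\ne0$ has its Taylor sequence in $x$ in the kernel of the Hankel matrix. For this $p$, the Cauchy–Schwarz inequality gives

$$\int p^2\,d\mu\le\eta\|p^2\|_{\mathcal H_2}\le\eta\|p\|_\infty^2.\tag{6}$$

Interpolate $P$ at $tu_0,\dots,tu_m$, where $e^{-1/\sqrt m}\le t\le1$. The unit circle corresponds to imaginary $u$, where $|u-tu_l|\le|u+u_l|$. There, the coefficient of the value $p|_{u=tu_k}$ in Lagrange's formula for $p$ has modulus at most

$$\frac{|u+1|}{|u+u_k|}\,t^{-m}\prod_{l\ne k}\frac{u_k+u_l}{|u_k-u_l|}\le e^{2\sqrt m}\prod_{j\ge1}\coth^2\frac j{2\sqrt m}\le e^{C\sqrt m}.$$

The last step compares the logarithm of the product with the finite integral $\int_0^\infty\log\coth(v/2)\,dv$. Squaring Lagrange's formula and averaging over $\log t$ yields

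$$\|p\|_\infty^2\le e^{C\sqrt m}\int_{u_{m+1}}^1p^2\,\frac{du}u\le e^{C\sqrt m}\int p^2\,d\mu,$$

because $\mu$ has density at least $cu^{3/2}$ in the variable $u$. By (6), $\eta\ge e^{-C\sqrt m}$, and (5) completes the proof. ■

## VI. Conclusion

For regular scalar problems, and for matrix problems with one affine parameter, $O(\log^2(1/\epsilon))$ states bring the worst case cost within $\epsilon$ of its optimum. The exponent cannot be lowered in either class. In the second class the filter is found by convex optimization at polylogarithmic size, while FIR designs can need a power of $1/\epsilon$ taps.

We do not know whether the exponent $4$ is needed for nonregular scalar plants, or how to locate the poles in Theorem 8 efficiently. General matrix filters need a further idea, since section III uses the planarity of the constraint curves and section IV uses the simultaneous diagonalization of two forms.

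## Appendix

*Proof of Lemma 4:* We may assume that $f$ is not constant. Let the arc be $I$, with endpoints $z_1,z_2$, and put $\varrho(z)=\operatorname{dist}(z,\{z_1,z_2\})$.

For all but finitely many $\phi\in[0,2\pi)$, the set

$$\{z\in\overline{\mathbb D}:f(z)\in e^{i\phi}(0,\infty)\}$$

is a finite union of disjoint smooth curves that avoid $z_1,z_2$ and are transversal to $\mathbb T$. Along each curve $|f|$ is strictly monotone, so no curve is closed. Exactly $k$ of their ends lie at zeros or poles, and the others lie on $\mathbb T$.

Give an end on $\mathbb T$ the sign of $\partial_\theta\arg f$. By the Cauchy–Riemann equations, this is the sign of the outward derivative of $\log|f|$. So a curve with two ends on $\mathbb T$ has one of each sign.

Let $n(\phi)$ be the signed number of ends in $I$. The increment to be bounded equals $\int_0^{2\pi}n(\phi)\,d\phi$. Moreover, $|n(\phi)|\le k+n_1(\phi)$, where $n_1(\phi)$ counts the curves joining $I$ to $\mathbb T\setminus I$.

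Take such a curve $\chi$, of diameter $D$. The shorter arc of $\mathbb T$ between its ends contains $z_1$ or $z_2$, so $\varrho\le2D$ on $\chi$. By monotonicity of $|f|$ and the hypothesis,

$$\int_\chi|f'/f|\,|dz|\le\omega(D).$$

The Cauchy–Schwarz inequality gives $D^2\le\omega(D)\int_\chi|f/f'|\,|dz|$. Since $\omega$ is nondecreasing and $\omega(t)/t^2$ is nonincreasing,

$$1\le\int_\chi\frac{4\omega(\varrho)}{\varrho^2}\,|f/f'|\,|dz|.$$

Sum over these curves and integrate in $\phi$. As $|\nabla\arg f|=|f'/f|$, the coarea formula gives

$$\int_0^{2\pi}n_1(\phi)\,d\phi\le\int_{\mathbb D}\frac{4\omega(\varrho)}{\varrho^2}\,dA\le16\pi\int_0^2\frac{\omega(t)}t\,dt.\qquad■$$
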